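\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}
\begin{frontmatter}

\title{Indirect Optimal Control through Robotic Swarms:\\
A Short Existence Proof under a Bound on the Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Sinigaglia, Manzoni, Braghin and Berman on the existence of optimal velocity and intensity fields for a robotic swarm that acts as a source in an advection-diffusion equation. Their argument tacitly assumes that some minimizing sequence is bounded in $L^2(0,T;L^\infty(\Omega))$. We prove the theorem on bounded Lipschitz domains under this same assumption, which is necessary for the conclusion and is automatic under box or norm constraints. Taking the advective flux and the source term as unknowns, we reduce the proof to one energy inequality for the heat equation and Rellich's theorem. No Aubin--Lions lemma, differentiability of the control-to-state map, or passage to the limit in a weak formulation is needed. Finally, we show that the assumption cannot be dropped: an explicit unconstrained tracking problem satisfies all the hypotheses printed in the original theorem and has no optimal control, even when all the weights in the cost are positive.
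\end{abstract}

\end{frontmatter}

\section{Introduction}

A swarm of vehicles that release or absorb a substance can be used to shape the concentration of that substance in a fluid. \citet{SMBB} model this task as an optimal control problem (OCP) for two coupled parabolic equations. A velocity field $\bu$ transports the swarm density $q$, and the product of $q$ with an intensity field $k$ forces the concentration $S$. Their main result, Theorem~3, asserts that an optimal pair $(\bu,k)$ exists.

Existence of optimal controls is well studied for the density equation alone. Drift controls that depend on space and time are treated by \citet{Albi}, \citet{FG} and \citet{Roy}. \citet{SMB} consider box-constrained boundary actuators, \citet{AT} box-constrained controls that depend on time only, and \citet{PR} uniformly Lipschitz feedback controls. The last three proofs follow the same scheme as that of \citet{SMBB}. One bounds the states and their time derivatives in terms of the controls, applies the Aubin--Lions lemma, and passes to the limit in each term of the weak formulation. For the coupled system, \citet{SMBB} also estimate the forcing, the solution and the time derivative in the $S$ equation, and they establish Fr\'echet differentiability of the control-to-state map.

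In this paper, we keep the direct method but dispense with these steps. The states are affine functions of the flux $(\bu+\bF)q$, where $\bF$ is the fluid velocity, and of the source $kq$. The linear operators involved do not depend on the controls. One energy inequality then gives both well-posedness and compactness, and all that remains is to identify the weak limits of two products in $L^2$. The ingredients are classical. Weak limits of bilinear systems were studied through an integral equation by \citet{BMS}, and the weighted norm in Lemma~\ref{state} is the device of \citet{Bielecki}. Lemma~\ref{compact} uses the idea, found in \citet{RT}, that weak convergence at each time can replace a bound on time derivatives. Both lemmas are proved here in full.

The statement of the theorem needs one correction. As printed, it places no bound on the controls. Its proof, however, starts from a minimizing sequence that converges weakly* in $L^2(0,T;L^\infty(\Omega))$. Such a sequence is bounded in that space, and the cost, which contains only $L^2$ norms, does not provide this bound. We show in Section~\ref{sec:test} that \emph{the printed statement is false without it}. We therefore state the existence of a bounded minimizing sequence as a hypothesis. Since this hypothesis is also necessary, Theorem~\ref{main} covers every instance of the OCP in which the original conclusion holds. Its proof occupies Section~\ref{sec:ocp} and does not use Section~\ref{sec:test}.

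\section{Problem formulation}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz domain with outer normal $\mathbf{n}$, let $\Gamma_d$ be a portion of its boundary, and set $Q=\Omega\times(0,T)$. The state system is
\begin{equation}\label{dyn}
\begin{array}{ll}
\partial_t q+\nabla\cdot(-D_q\nabla q+(\bu+\bF)q)=0 & \textrm{in } Q,\\
(-D_q\nabla q+(\bu+\bF)q)\cdot\mathbf{n}=0 & \textrm{on } \partial\Omega,\\[1mm]
\partial_t S-D_S\Delta S+\bF\cdot\nabla S=kq & \textrm{in } Q,\\
S=S_d\,1_{\Gamma_d} & \textrm{on } \partial\Omega,\\[1mm]
q(0)=q_0,\quad S(0)=S_0 & \textrm{in } \Omega.
\end{array}
\end{equation}
The assumptions on the data are those of \citet{SMBB}:
\begin{align}
&\bF\in L^\infty(\Omega)^2, \tag{A1}\label{a1}\\
&D_q,D_S>0, \tag{A2}\\
&S_d \text{ is bounded}, \tag{A3}\\
&q_0,S_0\in L^2(\Omega). \tag{A4}\label{a4}
\end{align}

We write $\norm{\cdot}$, $\norm{\cdot}_\infty$ and $\norm{\cdot}_Q$ for the norms of scalar or vector functions in $L^2(\Omega)$, $L^\infty(\Omega)$ and $L^2(Q)$, and we set $\cC=C([0,T];L^2(\Omega))$. Given weights $\alpha_T,\alpha,\beta,\gamma\ge0$ and a target $z\in L^2(Q)$ with terminal value $z_T\in L^2(\Omega)$, the cost of a control $v=(\bu,k)$ is
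\begin{equation}\label{cost}
\begin{aligned}
J(v)={}&\frac{\alpha_T}{2}\norm{S(T)-z_T}^2+\frac{\alpha}{2}\norm{S-z}_Q^2\\
&+\frac{\beta}{2}\norm{\bu}_Q^2+\frac{\gamma}{2}\norm{k}_Q^2 .
\end{aligned}
\end{equation}

The control space $\cU=L^2(0,T;L^\infty(\Omega)^3)$, understood as the dual of $L^2(0,T;L^1(\Omega)^3)$, consists of the measurable $v:Q\to\mathbb{R}^3$ with
\[
\norm{v}_{\cU}^2=\int_0^T\norm{v(t)}_\infty^2\,dt<\infty .
\]
We minimize $J$ over a nonempty set $\Uad\subseteq\cU$. We call $\Uad$ \emph{closed} if it contains every weak $L^2(Q)^3$ limit of a $\cU$-bounded sequence of its elements; this is sequential weak* closedness. Closed balls of $\cU$ and boxes $v_{\min}\le v\le v_{\max}$ have this property. Indeed, they are convex, and they are strongly closed in $L^2(Q)^3$, as one sees from an a.e.\ convergent subsequence and Fatou's lemma. The case of balls shows that $\Uad=\cU$, the choice made by \citet{SMBB}, is closed as well.

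For $V=H^1(\Omega)$ or $H_0^1(\Omega)$, let
\[
W(V)=\{y\in L^2(0,T;V):\dot y\in L^2(0,T;V^*)\}.
\]
A solution of \eqref{dyn} consists of $q\in W(H^1)$ and $S=\tilde S_d+\mathring S$ with $\mathring S\in W(H^1_0)$, which take the given initial values and satisfy, for a.e.\ $t$,
\begin{align}
\langle\dot q,\phi\rangle+D_q(\nabla q,\nabla\phi)&=((\bu+\bF)q,\nabla\phi),\label{wq}\\
\langle\partial_t\mathring S,\psi\rangle+a_S(\mathring S,\psi)&=(kq,\psi)-a_S(\tilde S_d,\psi)\label{wS}
\end{align}
for all $\phi\in H^1(\Omega)$ and $\psi\in H^1_0(\Omega)$. Here
\[
a_S(y,\psi)=D_S(\nabla y,\nabla\psi)+(\bF\cdot\nabla y,\psi),
\]
and $\tilde S_d$ is a fixed lifting of the boundary datum. We only need $\tilde S_d\in L^2(\Omega)$ and $a_S(\tilde S_d,\cdot)\in H^{-1}(\Omega)$.\footnote{This holds for the $H^1$ lifting used by \citet{SMBB}. If the datum has a jump, there is no $H^1$ lifting, but the bounded harmonic extension serves. With $d=\operatorname{dist}(\cdot,\partial\Omega)$, it satisfies $|\nabla\tilde S_d|\le C/d$. For $\psi\in C_c^\infty(\Omega)$, harmonicity and Hardy's inequality $\norm{\psi/d}\le C\norm{\nabla\psi}$ give $|a_S(\tilde S_d,\psi)|=|(\bF\cdot\nabla\tilde S_d,\psi)|\le C\norm{\nabla\psi}$.}

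\section{The Optimal Control Problem}\label{sec:ocp}

In this section, we express the states through two fixed linear operators, prove two lemmas, and deduce the existence theorem.

\subsection{Analysis}

We use two textbook facts. The first is Rellich's theorem: the embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact. The second is the solvability of linear parabolic equations with time-independent coefficients \citep[Chapter XVIII]{DL}. Let $a$ be a bounded bilinear form on $V$ with $a(y,y)+\lambda\norm{y}^2\ge c\norm{y}_V^2$ for some $\lambda,c>0$. For $\ell\in L^2(0,T;V^*)$ and $y_0\in L^2(\Omega)$, the problem $\dot y+a(y,\cdot)=\ell$, $y(0)=y_0$, has a unique solution in $W(V)$, which depends linearly and continuously on $(\ell,y_0)$. Moreover, $W(V)$ embeds continuously in $\cC$, and its elements satisfy $\frac{d}{dt}\norm{y}^2=2\langle\dot y,y\rangle$.

Replace $(\bu+\bF)q$ in \eqref{wq} by an arbitrary $\bg\in L^2(Q)^2$, and $kq$ in \eqref{wS} by an arbitrary $f\in L^2(Q)$. The two equations are now uncoupled and contain no control. Their forms satisfy the condition above (for $a_S$, by Young's inequality), so their solutions are
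\begin{equation}\label{affine}
q=q^\circ+G\bg,\qquad S=S^\circ+Lf .
\end{equation}
Here $q^\circ,S^\circ\in\cC$ are the solutions for $\bg=0$ and $f=0$, while $G:L^2(Q)^2\to W(H^1)$ and $L:L^2(Q)\to W(H_0^1)$ are bounded linear operators.

The function $y=G\bg$ starts from zero. Testing its equation with $y$ gives $\frac{d}{dt}\norm{y}^2+2D_q\norm{\nabla y}^2=2(\bg,\nabla y)$, and hence, by Young's inequality,
\begin{equation}\label{energy}
\norm{y(t)}^2+D_q\int_0^t\norm{\nabla y}^2ds\le\frac1{D_q}\int_0^t\norm{\bg}^2ds .
\end{equation}

\begin{lem}[Well-posedness]\label{state}
Under \eqref{a1}--\eqref{a4}, system \eqref{dyn} has a unique solution for each $v\in\cU$. If $v$ ranges over a bounded subset of $\cU$, then $(\bu+\bF)q$ and $kq$ remain bounded in $L^2(Q)$.
\end{lem}

\begin{pf}
Set $\bb=\bu+\bF$ and $A(t)=\frac{4}{D_q}\int_0^t\norm{\bb}_\infty^2ds$. Give $\cC$ the equivalent norm $\norm{q}_A=\max_t e^{-A(t)/2}\norm{q(t)}$. For $q\in\cC$ we have $\bb q\in L^2(Q)^2$, and \eqref{energy} yields
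\[
\norm{G(\bb q)(t)}^2\le\frac{\norm{q}_A^2}{4}\int_0^t\dot A\,e^{A}\,ds\le\frac{e^{A(t)}}{4}\norm{q}_A^2 .
\]
Thus $q\mapsto q^\circ+G(\bb q)$ is a contraction with constant $1/2$. Its fixed point is the unique solution of \eqref{wq} with $q(0)=q_0$, and it satisfies $\norm{q}_A\le2\norm{q^\circ}_A$. Hence $\norm{q}_{\cC}\le2e^{A(T)/2}\norm{q^\circ}_{\cC}$. The bounds on the products follow from
\[
\norm{\bb q}_Q^2+\norm{kq}_Q^2\le\norm{q}_{\cC}^2\int_0^T\big(\norm{\bb}_\infty^2+\norm{k}_\infty^2\big)dt .
\]
Finally, $S=S^\circ+L(kq)$. \qed
\end{pf}

\begin{lem}[Compactness of $G$]\label{compact}
If $\bg_n\rightharpoonup\bg$ weakly in $L^2(Q)^2$, then $G\bg_n\to G\bg$ strongly in $L^2(Q)$.
\end{lem}

\begin{pf}
By linearity we may take $\bg=0$. Let $y_n=G\bg_n$. By \eqref{energy}, there is $M$ with $\norm{y_n}_{\cC}^2\le M$ and $\norm{\nabla y_n}_Q^2\le M$. Also by \eqref{energy}, the linear map $\bg\mapsto(G\bg)(t)$ is bounded for each $t$, so $y_n(t)\rightharpoonup0$ in $L^2(\Omega)$. Fix $\varepsilon>0$ and set
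\[
h_n(t)=\big(\norm{y_n(t)}^2-\varepsilon\norm{\nabla y_n(t)}^2\big)^+\in[0,M].
\]
For fixed $t$, along the indices with $h_n(t)>0$, the functions $y_n(t)$ are bounded in $H^1(\Omega)$. If there are infinitely many such indices, Rellich's theorem gives $\norm{y_n(t)}\to0$ along them. Hence $h_n(t)\to0$ for a.e.\ $t$, and by dominated convergence
\[
\norm{y_n}_Q^2\le\int_0^Th_n\,dt+\varepsilon M\longrightarrow\varepsilon M .
\]
Since $\varepsilon$ is arbitrary, the claim follows. \qed
\end{pf}

\subsection{Existence of Optimal Controls}

\begin{thm}[Existence of optimal controls]\label{main}
Assume \eqref{a1}--\eqref{a4}, and let $\Uad$ be $\cU$ or any nonempty subset of it that is closed in the above sense. Then $J$ attains its infimum over $\Uad$ if and only if some minimizing sequence is bounded in $\cU$. In particular, an optimal control exists whenever $\Uad$ is also bounded.
\end{thm}

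\begin{pf}
An optimal control gives a constant minimizing sequence. Conversely, let $v_n=(\bu_n,k_n)$ be a bounded minimizing sequence, with densities $q_n$, and set
\[
\bg_n=(\bu_n+\bF)q_n,\qquad f_n=k_nq_n .
\]
By Lemma~\ref{state}, we can pass to a subsequence such that
\[
(\bu_n,k_n,\bg_n,f_n)\rightharpoonup(\bar\bu,\bar k,\bar\bg,\bar f)\quad\text{in }L^2(Q)^6 .
\]
Since $\Uad$ is closed, it contains $\bar v=(\bar\bu,\bar k)$. By Lemma~\ref{compact},
\[
q_n=q^\circ+G\bg_n\to\bar q:=q^\circ+G\bar\bg\quad\text{strongly in }L^2(Q).
\]
For every $\phi\in L^\infty(Q)$ we then have $q_n\phi\to\bar q\phi$ in $L^2(Q)$, so
\[
\int_Q\bar f\phi=\lim_{n\to\infty}\int_Qk_n\,(q_n\phi)=\int_Q\bar k\bar q\,\phi .
\]
Thus $\bar f=\bar k\bar q$, and in the same way $\bar\bg=(\bar\bu+\bF)\bar q$. By \eqref{affine}, $\bar q$ and $\bar S=S^\circ+L\bar f$ are the states of $\bar v$.

Let $\mathcal{J}(\bu,k,f)$ be the right-hand side of \eqref{cost} with $S=S^\circ+Lf$. Since $L$ is linear and bounded into $\cC$, the functional $\mathcal{J}$, including its terminal term, is convex and continuous on $L^2(Q)^4$. It is therefore weakly lower semicontinuous, and
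\[
J(\bar v)=\mathcal{J}(\bar\bu,\bar k,\bar f)\le\liminf_{n\to\infty}\mathcal{J}(\bu_n,k_n,f_n)=\inf_{\Uad}J .
\]
Hence $\bar v$ is optimal. \qed
\end{pf}

\section{A Test Case without Optimal Controls}\label{sec:test}

In this section, we show that \eqref{a1}--\eqref{a4} alone do not imply existence over $\cU$. As in Test Case~2 of \citet{SMBB}, the swarm must keep $S$ at its initial value under a homogeneous Dirichlet condition. We choose an initial value that can only be maintained by a point source. The swarm imitates this source at vanishing cost by concentrating part of its mass during short, frequent pulses. The spatial profile is a standard logarithmic concentration profile in the plane; cf.\ \citet{Moser}.

\begin{prop}[Non-existence without a bound]\label{counter}
Let $\Omega$ be the unit disc, $T=D_q=D_S=1$, $\bF=0$, $S_d=0$, $q_0=1/\pi$, and
\[
S_0=z=z_T=\frac1{2\pi}\log\frac1{|\bx|}\in L^2(\Omega).
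\]
For all nonnegative weights with $\alpha+\alpha_T>0$, we have $\inf_{\cU}J=0$, while $J(v)>0$ for every $v\in\cU$.
\end{prop}

\begin{pf}
Let $\mu_j>0$ be the Dirichlet eigenvalues of $-\Delta$. A subscript $j$ on a function denotes its coefficient in a corresponding orthonormal eigenbasis.

\emph{The cost is positive.} For $v\in\cU$ we have $f=kq\in L^2(Q)$ and
\[
S_j(t)=e^{-\mu_jt}z_j+\int_0^te^{-\mu_j(t-s)}f_j(s)\,ds .
\]
By the Cauchy--Schwarz inequality, $\mu_jS_j(t)^2\le z_j^2/t+\int_0^1f_j^2\,ds$. Summing over $j$ shows that $S(t)\in H^1_0(\Omega)$ for every $t>0$. Since $z\notin H^1(\Omega)$, we get $S(t)\ne z$ for every $t>0$, and so $J(v)>0$.

\emph{The spatial profile.} For an integer $n\ge2$, set $\sigma=n^{-11}$ and
\[
\zeta=\frac1{4\pi}\log\frac{1+\sigma^2}{\sigma^2+|\bx|^2},\quad
p=-\Delta\zeta=\frac{\sigma^2}{\pi(\sigma^2+|\bx|^2)^2}.
\]
Then $\zeta$ vanishes on $\partial\Omega$, $\nabla p=8\pi p\nabla\zeta$, and the mean of $p$ over $\Omega$ is $\bar p=1/(\pi(1+\sigma^2))$. Since $0\le\zeta\le z$ and $\zeta\to z$ pointwise, $\norm{z-\zeta}\to0$ as $n\to\infty$. Also,
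\begin{equation}\label{log}
\norm{\nabla\zeta}^2=\int_\Omega p\,\zeta\le\zeta(0)=O(\log n).
\end{equation}
The vector field
\[
\bw=\nabla\zeta+\frac{\bar p}{2}\,\bx=\frac{1-|\bx|^2}{1+\sigma^2}\,\nabla\zeta
\]
vanishes on $\partial\Omega$ and satisfies $\nabla\cdot\bw=\bar p-p$ and $|\bw|\le|\nabla\zeta|$.

\emph{The controls.} Let $\theta(t)$ have period $n^{-2}$, be the symmetric tent of height $2n$ on $[0,n^{-3}]$, and vanish on $[n^{-3},n^{-2}]$. It has mean one, and its pulses occupy a subset of $[0,1]$ of measure $1/n$. The function $\eta=n^{-4}\theta$ satisfies $\eta(0)=0$, $0\le\eta\le1/4$ and $|\dot\eta|\le4$. Define
\[
q=\frac1\pi+\eta\,(p-\bar p),\quad
\bu=\frac{\nabla q+\dot\eta\,\bw}{q},\quad
k=\frac{\theta p}{q}.
\]
We have
\begin{equation}\label{lower}
q\ge\frac1{2\pi}+\eta p ,
\end{equation}
so for each $n$ the control $v_n=(\bu,k)$ is bounded on $Q$ and belongs to $\cU$. The total flux $-\nabla q+\bu q=\dot\eta\,\bw$ vanishes on $\partial\Omega$, and its divergence is $-\partial_tq$. Hence $q$ is the density generated by $\bu$, and the source is $kq=\theta p$.

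\emph{The control cost tends to zero.} The velocity vanishes between pulses. During a pulse, \eqref{lower} and $\nabla q=8\pi\eta p\nabla\zeta$ give $|\bu|\le16\pi|\nabla\zeta|$. By \eqref{log},
\[
\norm{\bu}_Q^2\le(16\pi)^2\,\norm{\nabla\zeta}^2/n\to0 .
\]
Inequality \eqref{lower} also gives $0\le k\le\min\{n^4,\,4\pi np\}$. We use the first bound where $|\bx|\le n^{-5}$. Elsewhere $p\le1/(\pi n^2)$, so $k\le4/n$. Thus $\norm{k}_Q^2\le17\pi/n^2\to0$.

\emph{The tracking error tends to zero.} The difference $y=S-\zeta$ solves $\partial_ty-\Delta y=(\theta-1)p$, with zero boundary values and $y(0)=z-\zeta$. Since $p_j=\mu_j\zeta_j$,
\[
\begin{aligned}
y_j(t)&=e^{-\mu_jt}(z_j-\zeta_j)+\mu_j\zeta_jI_j(t),\\
I_j(t)&=\int_0^te^{-\mu_j(t-s)}(\theta(s)-1)\,ds .
\end{aligned}
\]
From $|\theta-1|\le2n$ we get $|I_j|\le2n/\mu_j$. From $|\int_0^t(\theta-1)\,ds|\le n^{-2}$ and an integration by parts we get $|I_j|\le2n^{-2}$. Multiplying these bounds gives $I_j^2\le4/(n\mu_j)$. Since $\sum_j\mu_j\zeta_j^2=\norm{\nabla\zeta}^2$, it follows from \eqref{log} that
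\[
\max_{0\le t\le1}\norm{S(t)-z}\le2\norm{z-\zeta}+\frac{2\norm{\nabla\zeta}}{\sqrt n}\to0 .
\]
All four terms of $J(v_n)$ therefore tend to zero. \qed
\end{pf}

By Theorem~\ref{main}, every minimizing sequence of this problem is unbounded in $\cU$, and restricting the controls to any closed ball or bounded box restores existence.

\end{document}
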